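# Group Frames of Prime Size with the Fewest Distinct Inner Products, and the Fewest Angles for Most Primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a prime $n$ and a divisor $m$ of $n-1$, Thill and Hassibi constructed a tight group frame of $n$ vectors in $\mathbb C^m$ with at most $\frac{n-1}{m}$ distinct inner products. We study how far this count can be lowered with any finite group and any generating vector. For every odd prime $n$ it cannot be lowered, and only their frames attain it. Our main result concerns the absolute values of the inner products, or angles. In each dimension $m\ge2$, and for all but $O(m^{500})$ primes $n$, every group frame with $n$ lines has at least $\frac{n-1}{2m}$ angles. For these primes, equality holds precisely for the Thill–Hassibi frames of odd dimension. For the same primes and large $m$, every group frame with at most $(n-1)/(2m^{59/60})$ angles is built from cosets of a multiplicative subgroup. Finally, using a recent incidence theorem of Lewko, we show for every odd prime $n\ge m^{5/2}$ that a tight group frame with $n$ lines has $\Omega(n/(m^{3/2}\log m))$ angles.

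## I. Introduction: Group Frames and Their Inner Products

We begin with the construction that goes back to Slepian [2].

**Definition 1.** A *group frame* for $\mathbb C^m$ is an orbit of a unit vector under a finite group of unitary matrices which spans $\mathbb C^m$. Its *inner products* are the values $\langle f,g\rangle$ for distinct frame vectors $f,g$. Its *lines* are the complex lines spanned by its vectors. Its *angles* are the values $|\langle f,g\rangle|$ for frame vectors on distinct lines, and the largest angle is the *coherence* of these lines.

Throughout, $m\ge2$, $n$ is an odd prime unless stated otherwise, $\mathbb F=\mathbb Z/n\mathbb Z$, and $\omega=e^{2\pi i/n}$. Implied constants are absolute.

A group frame of $n$ vectors has at most $n-1$ inner products. Thill and Hassibi reduced this number as follows.

**Definition 2.** Let $m$ divide $n-1$, and let $K$ be the subgroup of $\mathbb F^\times$ of order $m$. The *subgroup frame* consists of the vectors $m^{-1/2}(\omega^{ak})_{k\in K}$ for $a\in\mathbb F$.

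**Theorem 1 ([1]).** *The subgroup frame is tight and has at most $\frac{n-1}{m}$ inner products.*

When $m$ is odd, the cosets $aK$ and $-aK$ are distinct and give conjugate inner products. There are then at most $\frac{n-1}{2m}$ angles. The number of angles is the quantity that matters in [1, Lemma 1]: a unit-norm tight frame with $s$ equally frequent angles has coherence at most $\sqrt s$ times the Welch bound. We ask whether another group frame could have fewer.

For some primes it can. Difference sets give frames with a single angle [3], and those of Singer [4] have $n=m^2-m+1$. Frames with a few angles are studied in [5], [6].

In the other direction, a Galois argument shows that a tight group frame with $n$ lines has at least $\frac{n-1}{m(m-1)}$ angles (Lemma 2). Going further requires showing that a set $K-K$ cannot be invariant under a large multiplicative subgroup. The closest earlier work is that of Shkredov [7], who proved that small sets $K-K$ are far from multiplicatively closed, and of Kalmynin [8]. Kalmynin proved that $K-K=H\cup\{0\}$, for a nontrivial proper subgroup $H$, forces $|H|\in\{2,6\}$. We must allow $K-K$ to contain many cosets of $H$. We know of no earlier bound of order $n/m$ on the number of angles when $n$ is polynomial in $m$.

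That range is the relevant one for low coherence. If $m=o(\log n)$, Dirichlet's approximation theorem forces the coherence to tend to 1. If $m\ge n^\gamma$ for a fixed $\gamma>0$, the coherence of the subgroup frame tends to 0 [9].

Our main result, Theorem 5, gives the sharp bound $\frac{n-1}{2m}$ and its equality case outside a set of $O(m^{500})$ primes. For almost all primes $n$, it therefore covers all $m\le n^{1/600}$ at once.

## II. Reducing to Cyclic Frames and Their Multipliers

We first remove the choice of group.

**Lemma 1.** *Suppose a group frame for $\mathbb C^m$ has exactly $n$ vectors, or exactly $n$ lines. After a unitary change of basis, these vectors, or representatives of these lines, are*
$$
\big(\sqrt{w(k)}\,\omega^{ak}\big)_{k\in K},\qquad a\in\mathbb F. \tag{1}
$$
*Here $K\subset\mathbb F$ has size $m$, and the weights $w(k)$ are positive with sum 1. The frame is tight if and only if the weights are equal.*

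*Proof.* The group permutes $n$ objects transitively. By Cauchy's theorem, some element $\mathbf U$ acts on them as an $n$-cycle. In the case of lines, multiply $\mathbf U$ by a unimodular scalar so that $\mathbf U^n\mathbf v=\mathbf v$, where $\mathbf v$ is the generating vector.

The vectors $\mathbf U^a\mathbf v$ span $\mathbb C^m$. Hence $\mathbf U^n=\mathbf I$, the eigenvalues of $\mathbf U$ are distinct, and $\mathbf v$ has no zero coordinate in an eigenbasis. Adjusting the phases of that basis gives (1). The frame operator of (1) is $n\operatorname{diag}(w)$. ∎

We call $(K,w)$ a *normal form*, and set $w=0$ outside $K$. Dilating $K$ reorders the vectors, and translating $K$ leaves the lines unchanged. Put
$$
c(a)=\sum_{k}w(k)\omega^{ak},\qquad \rho(x)=\sum_{k-k'=x}w(k)w(k'),
$$
$$
\alpha(a)=|c(a)|^2=\sum_x\rho(x)\omega^{ax}.
$$
The inner products are the values of $c$ on $\mathbb F^\times$, and the squared angles are those of $\alpha$. We write $s$ for the number of angles. The support of $\rho$ is exactly $D:=K-K$. Since $m\ge2$, we have $\alpha(a)=1$ only for $a=0$.

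**Definition 3.** The *multiplier group* of $(K,w)$ is
$$
H=\{u\in\mathbb F^\times:\ \alpha(ua)=\alpha(a)\text{ for all }a\}.
$$
We denote its order by $h$.

By Fourier inversion, $\rho$ is invariant under $H$, and so is $D$. Also $-1\in H$. Thus $h$ is even and $h\le m(m-1)$.

**Lemma 2.** *A group frame with $n$ lines has $s\le\frac{n-1}{h}$, with equality if it is tight.*

*Proof.* The function $\alpha$ is constant on cosets of $H$, which gives the inequality. If the frame is tight, $\rho$ is rational. Suppose $\alpha(a)=\alpha(b)$ with $a,b\ne0$. The automorphisms $\omega\mapsto\omega^v$ give $\alpha(va)=\alpha(vb)$ for all $v$, so $b/a\in H$. ∎

## III. The Fewest Distinct Inner Products

The *frequencies* of a function $a\mapsto\sum_x\gamma_x\omega^{ax}$ on $\mathbb F$ are the $x$ with $\gamma_x\neq0$.

**Theorem 2 (Chebotarëv; see [10]).** *A nonzero function on $\mathbb F$ with at most $N$ frequencies has at most $N-1$ zeros.*

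This immediately gives a converse to Theorem 1. A further argument identifies the equality case.

**Theorem 3.** *Let $n$ be an odd prime. A group frame of $n$ vectors for $\mathbb C^m$ has at least $\frac{n-1}{m}$ inner products. Equality holds if and only if $m\mid n-1$ and the frame is unitarily equivalent to the subgroup frame.*

*Proof.* For any constant $\beta$, the function $c-\beta$ is nonzero and has its frequencies in $K\cup\{0\}$. So $c$ takes each value at most $m$ times, and at most $m-1$ times if $0\in K$. This proves the inequality, and Theorem 1 shows that the subgroup frame attains it.

Suppose there are exactly $r=\frac{n-1}m$ values. Then $0\notin K$. Let $V$ be the space of functions on $\mathbb F$ that sum to zero and are constant on each level set of $c$ in $\mathbb F^\times$. It has dimension $r$ and contains $c$.

For $u\ne0$, extend $\omega\mapsto\omega^u$ to an automorphism of $\mathbb C$. Applying it to $c$ gives a function in $V$ whose frequency set is $uK$.

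Suppose two distinct dilates of $K$ overlap. Starting with these two, add dilates that each contain a new element until $\mathbb F^\times$ is covered. This takes more than $r$ dilates. The corresponding functions in $V$ are linearly independent, a contradiction.

The dilates of $K$ therefore partition $\mathbb F^\times$. The one containing 1 is closed under multiplication, so $K$ is a coset of a subgroup.

We now have a basis of $V$, including $c$, whose $r$ members have disjoint frequency sets. The function $\sum_{x\ne0}\omega^{ax}$ lies in $V$. Expanding it in this basis shows that $w$ is constant on $K$. ∎

## IV. The Fewest Angles

Applied to $\alpha$, Theorem 2 gives only $s\ge\frac{n-1}{m(m-1)}$. There are two obstacles to a better bound. The multiplier group might be large. Also, specially chosen weights might make $\alpha$ agree on many different cosets of $H$. We deal with the second obstacle first.

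**Theorem 4.** *Let $n>2m^4$ be prime. Every group frame for $\mathbb C^m$ with $n$ lines satisfies*
$$
\frac{n-1}{h}-m^8\le s\le\frac{n-1}{h}.
$$

*Proof.* The upper bound is Lemma 2. The lower bound is proved in Appendix A. ∎

In Appendix C we define sets of primes $E_2\subset E_3\subset\cdots$ with
$$
|E_m|=O(m^{500}).
$$
The set $E_m$ contains all primes up to $2m^{10}$. Its other members are primes modulo which roots of unity of small order satisfy a short relation that fails in $\mathbb C$.

**Theorem 5 (Main theorem).** *Let $m\ge2$, and let $n\notin E_m$ be prime. Every group frame for $\mathbb C^m$ with $n$ lines has*
$$
s\ge\frac{n-1}{2m}.
$$
*Equality holds if and only if $m$ is odd, $m\mid n-1$, and the lines are unitarily equivalent to those of the subgroup frame.*

Cosets remain necessary well away from equality.

**Theorem 6.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and let $n\notin E_m$ be prime. Suppose a group frame for $\mathbb C^m$ with $n$ lines has*
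$$
s\le\frac{n-1}{2m^{59/60}}.
$$
*Then its lines have a normal form in which $w$ is constant on the cosets of a subgroup $H_0\le\mathbb F^\times$, where*
$$
\frac{n-1}{2|H_0|}-m^8\le s\le\frac{n-1}{2|H_0|}.
$$

*Proof.* Both theorems are proved in Appendix C. ∎

The union of the $E_m$ over $m\le x^{1/600}$ has $O(x^{5/6})$ elements. This justifies the statement about almost all primes in Section I.

The lower bound also extends to larger orbits, such as the generalized dihedral frames of [1].

**Corollary 1.** *If the number of lines of a group frame for $\mathbb C^m$ is divisible by a prime $n\notin E_m$, then the frame has at least $\frac{n-1}{2m}$ angles.*

*Proof.* The stabilizer of a line contains no Sylow $n$-subgroup, so some element of $n$-power order moves that line. A suitable power of this element has an orbit of exactly $n$ lines. Their span has dimension $m'$ with $2\le m'\le m$, and $n\notin E_{m'}$. Apply Theorem 5 in that span. ∎

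## V. Exceptional Primes and Composite Orders

Theorem 5 needs some exceptional primes. If $q$ is a prime power and $n=q^2+q+1$ is prime, the Singer frame has $m=q+1$ and $s=1$, whereas $\frac{n-1}{2m}=\frac q2$.

It also needs primality. Take the tensor product of a Singer frame with the two-dimensional subgroup frame for an odd prime $p\nmid q^2+q+1$. This is a tight cyclic group frame with $n=(q^2+q+1)p$ lines in dimension $m=2(q+1)$. It has at most
$$
2\cdot\frac{p-1}{2}+1=p\le \frac{8n}{m^2}
$$
angles, and $p$ may be arbitrarily large.

For tight frames of prime size, however, the order $n/m^2$ can occur only when $m$ is at least about $\sqrt n$, up to logarithmic factors. To prove this we use the following theorem from a recent preprint. No other section depends on it.

**Theorem 7 (Lewko [11, Theorem 1]).** *Any $P$ points and $L$ lines in $\mathbb F^2$ have at most $3(PL)^{2/3}+P+L+PL/n$ incidences.*

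**Theorem 8.** *For every odd prime $n$, a tight group frame for $\mathbb C^m$ with $n$ lines has*
$$
s=\Omega\left(\frac1{\log m}\min\left\{\frac{n}{m^{3/2}},\frac{n^2}{m^4}\right\}\right).
$$

*Proof.* We follow Shkredov's ratio-set argument [7]. We may assume $m^2\le n$, since otherwise the claim follows from $s\ge1$. Let
$$
R=\left\{\frac{k_3-k_1}{k_2-k_1}:k_i\in K,\ k_1\ne k_2\right\}.
$$
For $3\le i\le m$, Theorem 7 shows that $O(m^4/i^3)$ lines contain at least $i$ points of $K\times K$. The same bound is trivial for $i=2$. Summing dyadically, $K\times K$ has $O(m^4\log m)$ ordered collinear triples.

Two triples from $K$ with the same ratio give a collinear triple in $K\times K$. By Cauchy–Schwarz, $|R|=\Omega(m^2/\log m)$.

Let $\Delta$ count the pairs $(x,y)$ with $x\ne0$ and $x,y,y-x\in D$. Each element of $R$ gives $h$ such pairs with that ratio $y/x$, namely
$$
\big(u(k_2-k_1),\,u(k_3-k_1)\big),\qquad u\in H.
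$$
Thus $\Delta\ge h|R|$.

Now take the points $D\times D$ and the lines $y'=u(y-x)$, for $u\in H$ and $x\in D\setminus\{0\}$. They have $h\Delta$ incidences. Since $|D|\le m^2$ and $h\le m^2$, Theorem 7 gives
$$
h^2|R|=O\big(h^{2/3}m^4+hm^6/n\big).
$$
Therefore $h=O\big((m^{3/2}+m^4/n)\log m\big)$, and Lemma 2 finishes the proof. ∎

## VI. Conclusion

Among group frames of odd prime size, the Thill–Hassibi frames have the fewest inner products, and they alone attain that number. Outside $O(m^{500})$ primes, those of odd dimension $m$ are also the only ones with the fewest angles.

We have not optimized the exponents $500$ and $59/60$, and the constants are large. We have not shown that Theorem 5 holds for every prime larger than a fixed power of $m$. For tight frames, the remaining gap is between $n/(m^{3/2}\log m)$ and $n/m$.

## Appendix A: Accidental Coincidences, and Proof of Theorem 4

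We count the points of
$$
Z=\{(a,b)\in\mathbb F^2:\alpha(a)=\alpha(b)\}.
$$
They correspond to torsion points on a plane curve. The bound of Beukers and Smyth [12] for such points grows with the degree, which here can be of order $n$. Instead we reduce modulo a power of $1-\omega$, extending the reduction used to prove Theorem 2 in [10], and then take a Wronskian.

Let $q=|D|-1\le m(m-1)$, $N=2q$ and $J=\binom N2$. Then $J\le n-2$. List the distinct linear forms $xa$ and $xb$, for $x\in D\setminus\{0\}$, as $\lambda_1,\dots,\lambda_N$.

The functions $\omega^{\lambda_i(a,b)}$ on $Z$ are linearly dependent over $\mathbb C$, with coefficients $\pm\rho(x)$. They are therefore dependent over $\mathbb Q(\omega)$. Choose a dependence whose coefficients lie in $\mathbb Z[\omega]$ and are not all divisible by $1-\omega$.

Put $E(t)=\sum_{l=0}^Jt^l/l!$. In $\mathbb F[t]/(t^{J+1})$, the $n$th cyclotomic polynomial takes the value $(E(t)-1)^{n-1}=0$ at $E(t)$. So $\omega\mapsto E(t)$ defines a ring homomorphism, and it sends $\omega^y$ to $E(yt)$. The coefficients of our dependence map to elements $\gamma_i(t)$, and some $\gamma_i(0)$ is nonzero. Write
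$$
\sum_{i=1}^N\gamma_i(t)E(t\lambda_i)\equiv\sum_{l=0}^JP_l(a,b)\,t^l\pmod{t^{J+1}}. \tag{2}
$$
Each $P_l\in\mathbb F[a,b]$ has degree at most $J$ and vanishes on $Z$.

**Lemma 3.** *If an irreducible polynomial $P\in\overline{\mathbb F}[a,b]$ of degree less than $n$ divides every $P_l$, then $P$ is linear.*

*Proof.* The derivation $\partial=P_b\,\partial_a-P_a\,\partial_b$ kills $P$, so it acts on the domain $A=\overline{\mathbb F}[a,b]/(P)$. In $A[t]/(t^{J+1})$ we have
$$
\partial^kE(t\lambda_i)=B_{k,i}E(t\lambda_i),
$$
where $B_{0,i}=1$ and $B_{k+1,i}=\partial B_{k,i}+t(\partial\lambda_i)B_{k,i}$. The polynomial $B_{k,i}\in A[t]$ has degree at most $k$, and its coefficient of $t^k$ is $(\partial\lambda_i)^k$.

The right side of (2) vanishes over $A$. Applying $\partial^k$ for $0\le k<N$ shows that the matrix $(B_{k,i})$ annihilates the vector $(\gamma_i(t)E(t\lambda_i))_i$. One entry of that vector is a unit. Hence
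$$
\det(B_{k,i})\equiv0\pmod{t^{J+1}}.
$$
The coefficient of $t^J$ in this determinant is the Vandermonde determinant of the $\partial\lambda_i$. So $\partial(\lambda_i-\lambda_j)=0$ in $A$ for some $i\ne j$.

Write this nonzero form $\lambda_i-\lambda_j$ as $\beta a+\beta'b$. Then $P$ divides $\beta P_b-\beta'P_a$, which has smaller degree and must be zero. Since $\deg P<n$, it follows that $P$ is a polynomial in $\beta a+\beta'b$. Being irreducible, it is linear. ∎

*Proof (Theorem 4).* The $P_l$ are not all zero, since otherwise $P=b-a^2$ would contradict Lemma 3. By the same lemma, their greatest common divisor is a product of at most $J$ linear factors.

After division by it, they have at most $J^2$ common zeros. This is Bézout's theorem, applied to one nonzero quotient and a generic linear combination of the quotients. Thus $Z$ is covered by at most $J$ lines and $J^2$ points.

A line containing two points of $Z$ is defined over $\mathbb F$. Along it, $\alpha(a)-\alpha(b)$ has at most $N$ frequencies. By Theorem 2, either the line meets $Z$ in fewer than $N$ points, or all its $\mathbb F$-points lie in $Z$.

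In the second case the line is neither horizontal nor vertical, because $\alpha$ is not constant. It has the form $b=ua+v$ with $u\neq 0$. Taking $a=0$ gives $\alpha(v)=1$, so $v=0$ and $u\in H$.

Consequently, the number of points of $Z$ off the lines $b=ua$, $u\in H$, is at most
$$
J^2+JN\le(J+N/2)^2=4q^4\le4m^8.
$$
Each pair of distinct cosets of $H$ on which $\alpha$ agrees contributes at least $h^2\ge4$ such points. There are therefore at most $m^8$ such pairs, and $s\ge\frac{n-1}h-m^8$. ∎

## Appendix B: Subgroups Without Short Relations

Let $H\le\mathbb F^\times$ have even order $h$. Put $\zeta=e^{2\pi i/h}$, and let $\Gamma=\langle\zeta\rangle$, which contains $-1$. Sending $\zeta$ to a generator of $H$ defines a ring homomorphism $\phi:\mathbb Z[\zeta]\to\mathbb F$ that maps $\Gamma$ bijectively onto $H$. It extends to the localization $\mathcal O\subset\mathbb C$ of $\mathbb Z[\zeta]$ at $\ker\phi$.

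**Definition 4.** The subgroup $H$ is *$L$-faithful* if no nonzero sum of at most $L$ elements of $\Gamma$, with repetitions allowed, lies in $\ker\phi$.

The following norm argument is standard in the study of subgroups modulo almost all primes; see [13].

**Lemma 4.** *For fixed even $h$ and $L\ge2$, at most $(h+1)^Lh\log_2L$ primes have a subgroup of order $h$ that is not $L$-faithful.*

*Proof.* There are at most $(h+1)^L$ sums to consider. The norm of a nonzero sum is a nonzero integer of absolute value at most $L^h$. If the sum lies in $\ker\phi$, then $n$ divides this integer. ∎

Faithfulness lets us lift linear systems to $\mathbb C$, in the spirit of the rectification principles of [14].

**Lemma 5.** *Let $\mathbf M$ be a matrix over $\mathbb Z[\zeta]$ with no nonzero minor in $\ker\phi$. Every solution of $\phi(\mathbf M)\mathbf y=0$ over $\mathbb F$ is the image of a solution of $\mathbf M\mathbf z=0$ over $\mathcal O$.*

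*Proof.* The matrices $\mathbf M$ and $\phi(\mathbf M)$ have the same rank. Choose a nonzero minor of that size. It is a unit of $\mathcal O$, and its rows span the row space in both characteristics. Lift the free coordinates of $\mathbf y$ arbitrarily, and solve for the others by Cramer's rule. ∎

Call a solution of $\gamma_1u_1+\dots+\gamma_du_d=1$ *nondegenerate* if no nonempty subsum on the left vanishes.

**Theorem 9 (Evertse [15]).** *For nonzero complex $\gamma_1,\dots,\gamma_d$, this equation has at most $(d+1)^{3(d+1)^2}$ nondegenerate solutions in roots of unity.*

**Lemma 6.** *Let $H$ be $24$-faithful, let $d\le3$, and let $\gamma_i\in\mathbb F^\times$. Then $\gamma_1u_1+\dots+\gamma_du_d=1$ has at most $4^{48}$ nondegenerate solutions in $H$.*

*Proof.* Form a matrix with one row $(\xi_1,\dots,\xi_d,1)$ for each such solution, where $\xi_i\in\Gamma$ and $\phi(\xi_i)=u_i$. Its minors are sums of at most $24$ elements of $\Gamma$.

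By Lemma 5, the vector $(\gamma_1,\dots,\gamma_d,-1)$ lifts to a kernel vector over $\mathcal O$. The rows thus solve one complex equation with nonzero coefficients. They are nondegenerate, since their subsums have nonzero images under $\phi$. Apply Theorem 9. ∎

For $X\subset\mathbb F$ and $x\ne0$, put
$$
e_x(X)=\#\{(y,y')\in X^2:y-y'\in xH\}.
$$
The next proof adapts the path-counting argument that Schwartz, Solymosi and de Zeeuw [16] used for unit distances with rational angles.

**Lemma 7.** *If $H$ is $242$-faithful, then $e_x(X)=O(|X|^{1+1/121})$.*

*Proof.* Put $\ell=121$. Join two points of $X$ when their difference lies in $xH$. This graph has average degree $d=e_x(X)/|X|$, and we may assume $d>2^{\ell+1}$. It has a nonempty subgraph of minimum degree at least $d/2$.

From a fixed vertex of that subgraph, consider walks with steps $x\phi(\xi_1),\dots,x\phi(\xi_\ell)$ such that no nonempty subsum of the $\xi_i\in\Gamma$ vanishes. At each step fewer than $2^\ell$ choices are forbidden. So there are at least $(d/2-2^\ell)^\ell$ such walks.

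By $2\ell$-faithfulness, walks with the same endpoint have the same nonzero complex sum $\sum\xi_i$. Theorem 9 allows $O(1)$ walks for each endpoint. Hence $(d/2-2^\ell)^\ell=O(|X|)$. ∎

## Appendix C: Proof of Theorems 5 and 6

In the next two lemmas, $(K,w)$ is a normal form with multiplier group $H$, and $\theta=m^{1/60}$. We assume
$$
m\ge m_0,\qquad n>8m,\qquad h\ge m/\theta,\qquad H\text{ is }242\text{-faithful}, \tag{3}
$$
where $m_0$ is a sufficiently large absolute constant. Since $2/121<1/60$, Lemma 7 gives
$$
e_x(X)\le\theta|X|\qquad\text{whenever }|X|\le m^2. \tag{4}
$$

We first show that a translate of $K$ meets few cosets of $H$. The argument is related to Elekes's theorem that many very rich lines in a grid include a large parallel or concurrent family [17].

**Lemma 8.** *Under (3), there is $o\in\mathbb F$ such that $K-o$ meets at most $32\theta^{17}$ cosets of $H$ in $\mathbb F^\times$.*

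*Proof.* A *motion of slope $u$* is a map $z\mapsto uz+b$ with $u\in H$. We place $h$ images of $K$ under motions inside one small set, and then find a common center for many of them.

*Step 1: a small set containing many copies of $K$.* Fix $x\in D\setminus\{0\}$, and put $Y=D\cap(D+x)$. Multiplication by $u\in H$ maps $Y$ onto $D\cap(D+ux)$. Thus $e_x(D)=h|Y|$, and (4) gives
$$
|Y|\le\theta m^2/h\le\theta^2m.
$$
For each $u\in H$, choose $k_u,k_u'\in K$ with $u(k_u'-k_u)=x$. Define $g_u(z)=u(z-k_u)$. For $k\in K$, both $g_u(k)$ and $g_u(k)-x=u(k-k_u')$ lie in $D$. Hence
$$
g_u(K)\subset Y\qquad\text{for all }u\in H.
$$

*Step 2: few motions are rich.* Put $T=m/(2\theta^2)$. Call a motion *rich* if it sends at least $T$ points of $Y$ into $Y$. For distinct $y_1,y_2\in Y$, the number of motions sending both into $Y$ is $e_{y_1-y_2}(Y)\le\theta|Y|$. The number of rich motions is therefore at most
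$$
\frac{\theta|Y|^3}{T(T-1)}\le8\theta^{11}m. \tag{5}
$$

*Step 3: a slope with few rich motions.* By Cauchy–Schwarz,
$$
\sum_{u,v\in H}|g_u(K)\cap g_v(K)|\ge\frac{(hm)^2}{|Y|}\ge2Th^2.
$$
Each term is at most $m$, so at least $Th^2/m=h^2/(2\theta^2)$ terms are at least $T$. Each ratio $u/v$ comes from $h$ pairs. These terms thus supply at least
$$
\frac{h}{2\theta^2}-1\ge\frac{m}{4\theta^3}
$$
ratios other than 1. By (5), one such ratio $\tau=u/v$ is the slope of at most $32\theta^{14}$ rich motions.

*Step 4: a common center.* The motion $\gamma=g_v^{-1}g_u$ has slope $\tau$ and sends at least $T$ points of $K$ into $K$. Since $\tau\ne1$, it has a unique fixed point $o$.

For every $t\in H$, the conjugate $g_t\gamma g_t^{-1}$ is rich, has slope $\tau$, and has the unique fixed point $g_t(o)$. So $g_t(o)$ takes at most $32\theta^{14}$ values. It takes one value $o'$ for all $t$ in a set $A\subset H$ with $|A|\ge h/(32\theta^{14})$.

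For $t\in A$ and $k\in K$,
$$
t(k-o)=g_t(k)-o'\in Y-o'.
$$
Every coset of $H$ that meets $K-o$ therefore contains at least $|A|$ points of $Y-o'$. There are at most $|Y|/|A|\le32\theta^{17}$ such cosets. ∎

We now turn this approximate structure into an exact symmetry.

**Lemma 9.** *Under (3), we can translate $K$ so that $W(x):=w(x)+w(-x)$ is invariant under $H$, and $w$ is invariant under $H_0=\{u^2:u\in H\}$.*

*Proof.* Translate so that $o=0$ in Lemma 8. Let $X$ be the union of the $j\le32\theta^{17}$ cosets of $H$ that meet $K$. Then $X=-X$ and $K\subset X\cup\{0\}$.

Call $(z,a)\in X^2$ *regular* if $a\ne\pm z$ and, for each sign, the equation
$$
z\pm a=y_1+y_2,\qquad y_1,y_2\in X\cup\{0\},
$$
has only the solutions $\{y_1,y_2\}=\{z,\pm a\}$. Multiplication by an element of $H$ preserves regularity.

Fix $z\in X$, and suppose $a\neq\pm z$. Any other solution gives an equation $z=y_1+y_2\mp a$ with no vanishing subsum, once zero terms are removed. Choose the cosets containing the remaining terms, divide by $z$, and apply Lemma 6. The number of $a\in X$ for which $(z,a)$ is not regular is then at most
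$$
2+2\cdot4^{48}(j+1)^3=O(m^{51/60}).
$$
For $m\ge m_0$ this is less than $(m-1)/2$. So for any $z,z'\in X$, some $a\in K\setminus\{0\}$ makes both $(z,a)$ and $(z',a)$ regular.

For a regular pair, the definition of $\rho$ gives
$$
\rho(z-a)=w(z)w(a)+w(-z)w(-a),
$$
$$
\rho(z+a)=w(z)w(-a)+w(-z)w(a).
$$
The sum of these is $W(z)W(a)$. Since $\rho$ is invariant under $H$,
$$
W(uz)W(ua)=W(z)W(a)\qquad(u\in H). \tag{6}
$$

Let $S=(K\cup-K)\setminus\{0\}$, and fix $u\in H$. Given $z,z'\in S$, choose $a$ as above. The right side of (6) is positive, so
$$
\frac{W(uz)}{W(z)}=\frac{W(a)}{W(ua)}=\frac{W(uz')}{W(z')}>0.
$$
Thus $uS=S$, and $W(uz)/W(z)$ is constant on $S$. Summing $W(uz)$ over $S$ shows that the constant is 1. This proves the claim about $W$.

It follows that $\operatorname{Re}c(a)=\frac12\sum_xW(x)\omega^{ax}$ is invariant under $H$. Since $|c|^2$ is also invariant, so is the square of
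$$
\psi(a)=2i\operatorname{Im}c(a)=\sum_x\big(w(x)-w(-x)\big)\omega^{ax}.
$$
For $u\in H$, the functions $\psi(ua)-\psi(a)$ and $\psi(ua)+\psi(a)$ therefore have product zero. Each has at most $4m$ frequencies. As $n>8m$, Theorem 2 shows that one of them vanishes identically.

In either case $\psi(u^2a)=\psi(a)$ for all $a$. So both $w(x)-w(-x)$ and $W(x)$ are invariant under $H_0$, and hence so is $w$. ∎

We can now define $E_m$. It consists of the following primes $n$:

1. those with $n\le2m^{10}$;
2. those for which some subgroup of even order $h\le m^2$ is not $242$-faithful;
3. those for which some subgroup of even order $h\le m_0^2$ is not $4^{m_0}$-faithful.

These sets increase with $m$. By Lemma 4, the second class has $O(m^{488})$ members, and the third is a fixed finite set. Hence $|E_m|=O(m^{500})$.

*Proof (Theorem 6).* By Theorem 4 and $n>2m^{10}$,
$$
\frac{n-1}h\le s+m^8\le\frac{n-1}{m^{59/60}}.
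$$
So (3) holds. Lemma 9 supplies $H_0$, which has order $h/2$. The bounds on $s$ are those of Theorem 4. ∎

For the finitely many dimensions below $m_0$ we use one further result.

**Theorem 10 (Altman [18]).** *The vertices of a convex $m$-gon determine at least $\lfloor m/2\rfloor$ distances. If $m$ is odd and equality holds, the polygon is regular.*

*Proof (Theorem 5).* Recall that $h$ is even. If $h\le2m-2$, then Theorem 4 and $n>2m^{10}$ give
$$
s\ge\frac{n-1}{2m-2}-m^8>\frac{n-1}{2m}.
$$

Suppose instead that $h\ge2m$. We claim that $h=2m$, that $m$ is odd, that $K$ is a translate of a coset of the subgroup of order $m$, and that $w$ is constant on $K$.

This claim proves the theorem. It identifies the lines with those of the subgroup frame, and Lemma 2 then gives $s=\frac{n-1}{2m}$. Conversely, a subgroup frame of odd dimension has $H\supset K\cup-K$, so it falls under this case.

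*Case $m\ge m_0$.* Apply Lemma 9. The nonempty set $K\setminus\{0\}$ is a union of cosets of $H_0$, and $|H_0|=h/2\ge m$. So $h=2m$, the set $K$ is a single coset of $H_0$, and $w$ is constant on it. The support $K\cup-K$ of $W$ is invariant under $H$, so it has $2m$ elements. Thus $-1\notin H_0$, and $m$ is odd.

*Case $m<m_0$.* Here $m\ge3$, since $2m\le h\le m(m-1)$. In unknowns $(z_k)_{k\in K}$, consider all equations
$$
z_{k_1}-z_{k_2}=\xi\,(z_{k_3}-z_{k_4}),\qquad\xi\in\Gamma, \tag{7}
$$
for which $k_1-k_2=\phi(\xi)(k_3-k_4)$ in $\mathbb F$. By multilinearity, each minor of this system is a sum of at most $4^m$ elements of $\Gamma$. Lemma 5 gives a solution in $\mathcal O$ with $\phi(z_k)=k$.

The $z_k$ form a set $\Pi\subset\mathbb C$ of $m$ distinct points, and $\Pi-\Pi$ is invariant under $\Gamma$. The convex hull of $\Pi-\Pi$ thus has at least $h$ vertices. It also has at most twice as many vertices as the convex hull of $\Pi$. Hence $h=2m$, and $\Pi$ is the vertex set of a convex $m$-gon.

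The nonzero differences fall into $\Gamma$-orbits of size $2m$, so $\Pi$ determines at most $(m-1)/2$ distances. By Theorem 10, $m$ is odd and $\Pi$ is regular.

Its center $z^*$ lies in $\mathcal O$, because $n\nmid m$. Order the vertices so that $z_{k_i}-z^*=\zeta^{2i}(z_{k_0}-z^*)$. Applying $\phi$ shows that $K-\phi(z^*)$ is a coset of the subgroup of order $m$.

Finally, a side of an odd regular polygon has only one representation as a difference of vertices. By (7) with $\xi=1$, the same is true of $k_{i+1}-k_i$ in $K$. These differences lie in one coset of $H$, so
$$
w(k_i)w(k_{i+1})=\rho(k_{i+1}-k_i)
$$
does not depend on $i$. Thus $w(k_{i+2})=w(k_i)$ for all $i$. Since $m$ is odd, $w$ is constant on $K$. ∎
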